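# When Instability Makes Random Exploration Efficient: Data-Driven Abstractions for Two Classes of Hyperbolic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic abstraction of an unknown deterministic plant can be assembled from output traces recorded under random inputs. Outside special cases, the known guarantees for this method deteriorate exponentially with the control horizon. We show that instability can remove this obstacle. We consider hyperbolic plants with finitely many inputs and an initial state that is uniform on a bounded domain. Outputs are obtained by thresholding signals, each of which is sensitive to the unstable directions. The plant is either linear, with any rate of instability, or smooth and nonlinear, with a sufficiently large rate and separated thresholds. For fixed dimension and structural constants, $\mathrm{poly}(T/\epsilon)$ random traces of length $O(\log(T/\epsilon))$ determine, with high confidence, a finite-memory model that predicts the closed-loop output law up to time $T$ within $\epsilon$, for all output-feedback controllers at once. One data set therefore yields near-optimal controllers for every input–output specification of horizon $T$. In contrast, every learning method needs exponentially many observations on some stable scalar linear plants, and on some weakly unstable nonlinear plants.

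## 1 Introduction

Abstraction-based control replaces a continuous plant by a finite model, on which controllers for many different specifications can be computed. When the plant is unknown, the model has to come from data. Coppola, Peruffo and Mazo [1] build it by *random exploration*: they draw initial states and inputs at random, record only the output labels, and glue the observed words into an $\ell$-complete abstraction.

The difficulty is that a controller does not act at random. It may lead the plant into situations that exploration almost never produces. In [1] this costs a factor $|\mathcal U|^H$ at the sampling horizon $H$, where $\mathcal U$ is the input set. Going $T$ steps further costs another factor of order $\lambda^T$ whenever $\lambda=|\mathcal U|/m_X^n$ exceeds one. Here $n$ is the state dimension and $m_X$ is a Euclidean lower Lipschitz constant of the dynamics. Their result for contracting plants avoids the second factor, but requires all trajectories to end in a single output region. It is thus natural to ask for which plants a reusable abstraction can be learned at a cost polynomial in the horizon.

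**Contributions.** We prove such bounds for two classes of *unstable* plants. The plant must be hyperbolic, the initial state uniform on a bounded domain, and every thresholded signal sensitive to the unstable directions (Assumption 1). The plant must also be either linear, or sufficiently strongly unstable with separated thresholds (Assumption 2). The data are collected as in [1]. Below, $C$ and $J$ depend only on structural constants such as the dimension and the expansion rate, and $J=0$ in the strongly unstable case.

- *Soundness (Theorem 1).* If the abstraction has violation probability $\bar\epsilon$ at the sampling horizon, then every output-feedback controller leaves it by time $T$ with probability at most $CT^{1+J}\bar\epsilon^{1/n}$.
- *Accuracy and near-optimality (Theorem 2, Corollary 1).* Weight the transitions by their empirical frequencies. With memory $O(\log(T/\epsilon))$ and $\mathrm{poly}(T/\epsilon)$ samples, the abstraction reproduces the closed-loop law within $\epsilon$ for all output-feedback controllers, with high confidence. A controller optimized on it competes with the best output-feedback controller designed with full knowledge of the plant.
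- *Lower bounds (Theorem 3).* For some stable linear plants, and for some weakly unstable nonlinear ones, no learner achieves such accuracy with subexponential data. Our guarantees hold for each controller, whereas [1] bounds the probability that *some* input sequence causes a violation. We show that this stronger requirement can need exponentially many random samples even under our assumptions.

The reason is that an unstable mode keeps amplifying digits of the initial state that the controller has not seen. The controller therefore cannot aim at the small sets that exploration has missed.

**Related Work.** The $\ell$-complete abstractions originate in [2, 3]. Methods such as [4] obtain long-horizon guarantees from state measurements and Lipschitz bounds. The closest recent result is that of Nazeri, Soudjani and Abate [5], whose closed-loop guarantees also hold for all admissible controllers. They use state samples and additive noise with a bounded density. We have neither, and we also obtain near-optimality.

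Markov abstractions with memory were developed in [6, 7] for systems without inputs. Finite windows are near-optimal in partially observed stochastic control under filter stability hypotheses [8], and they give quasi-polynomial learning in observable finite models [9]. Filter stability for random expanding maps with noisy observations is proved in [10]. Delchamps [11] connected quantized feedback of unstable plants with chaotic dynamics.

Our tools are largely classical. We use variation inequalities for transfer operators [12, 13], Keller's perturbation estimate [14], and measures on unstable leaves [15]. The summation of one-step errors is the simulation lemma of [16], and two of the lower bounds are combination locks as in [17]. For a fixed piecewise linear map, any rate of expansion is known to suffice for an invariant density [18]. However, Keller's examples [14] show that invariant densities can degenerate within a family of maps, while a sample bound for an unknown plant must be uniform. The main new estimate, Proposition 1, gives for linear plants a polynomial bound that is uniform over the threshold positions and over all controllers.

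**Organisation.** Sections 2 and 3 give the notation and the problem. Section 4 bounds the regularity of the state distribution given the observations. Section 5 proves the two main theorems, Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the $L^1$ or $\ell^1$ norm.

### 2.1 Dynamical Models

The plant is
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,$$
with $\mathcal U$ finite. The output is produced by $m$ *signals* $g_j\in C^1(\mathbb R^n)$, each with a threshold set $\Theta_j\subset\mathbb R$ such that $2\le|\Theta_j|\le K$. The thresholds divide $\mathbb R$ into intervals closed on the left. A *cell* is the set of states at which each signal lies in a prescribed interval. The domain is
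$$\mathcal X=\{x:\ \min\Theta_j\le g_j(x)<\max\Theta_j\ \text{ for all }j\}.$$
The map $h$ is constant on cells, maps $\mathcal X$ onto a finite set $\mathcal Y$, and equals an exit label $\bot$ outside $\mathcal X$. Different cells may share a label. A grid on a box is the standard example. The initial state has the uniform law $\mu_x$ on $\mathcal X$, and a run stops at the first $\bot$.

### 2.2 Functions of Bounded Variation

For $p\in L^1(\mathbb R^d)$, let $\operatorname{Var}p$ be the total variation of its distributional gradient, and let $\|p\|_{BV}=\operatorname{Var}p+\|p\|_1$. We use the following facts [19, Chapter 5].

- $\operatorname{Var}$ is lower semicontinuous in $L^1$. Every $p$ of finite variation is an $L^1$ limit of functions in $C_c^\infty$ whose variations converge to $\operatorname{Var}p$.
- $\|p(\cdot+v)-p\|_1\le|v|\operatorname{Var}p$.
- The variation of the indicator of a convex body $P$ is its perimeter $\operatorname{Per}P$, which equals $2$ when $d=1$.
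- $\|p\|_{d/(d-1)}\le C_d\operatorname{Var}p$, with the $L^\infty$ norm when $d=1$.

By the last fact and Hölder's inequality, every measurable $\Phi:\mathbb R^d\to[0,1]$ satisfies
$$\int|p|\,\Phi\le C_d\operatorname{Var}p\,\Big(\int\Phi\Big)^{1/d}.\tag{1}$$

## 3 Problem Statement and System Description

### 3.1 Behaviors and Controllers

A *behavior* of length $t$ is a word $\gamma=y_0u_0y_1\dots u_{t-1}y_t$ in which only $y_t$ may equal $\bot$. It is *live* if $y_t\ne\bot$. We write $\gamma[i,j]=y_iu_i\dots y_j$.

A *controller* is any map $\kappa$ from live behaviors to $\mathcal U$. It may have unlimited memory, and it may be chosen with knowledge of both the data and the plant. Our bounds extend to randomized controllers by averaging.

Let $P_T^\kappa$ be the law of the closed-loop behavior up to time $T$ or the exit, whichever comes first. Let $\mathcal B_t(\kappa)$ be the set of live behaviors of length $t$ whose inputs agree with $\kappa$. Let $\mathsf P(\gamma)$ be the probability that the inputs of $\gamma$, applied in open loop, produce the outputs of $\gamma$. If the inputs of $\gamma$ agree with $\kappa$, this is also its closed-loop probability.

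### 3.2 Data-driven Abstractions

Fix integers $0\le\ell<H$. Random exploration records $N$ independent runs up to time $H$, with $x_0\sim\mu_x$ and independent uniform inputs.

We describe the data-driven strongest asynchronous $\ell$-complete abstraction $\hat S_\ell$ of [1] through its behaviors. It *admits* $\gamma$ if two conditions hold:

- every prefix of $\gamma$ of length at most $\ell$ begins some sample;
- every subword $\gamma[t,t+\ell+1]$ occurs in some sample.

Let $\mathcal V_T\subset\mathcal X$ be the set of initial states from which some input sequence produces a behavior of length at most $T$ that is not admitted. It is shown in [1, Section 4.1] that, with confidence $1-\beta$,
$$\mu_x(\mathcal V_H)\le\bar\epsilon:=|\mathcal U|^H\epsilon_{\rm sc},\tag{2}$$
where $\epsilon_{\rm sc}$ is the scenario bound computed from the samples.

We also attach weights to $\hat S_\ell$. Let $N(w)$ count the samples that begin with the word $w$. For live $w$ of length at most $\ell$, put
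$$\hat\pi(y)=\frac{N(y)}{N},\qquad\hat\pi(y\mid w,u)=\frac{N(wuy)}{N(wu)},$$
with $0/0=0$. For a behavior $\gamma$ whose inputs agree with $\kappa$, and which ends at time $T$ or exits earlier, define
$$\hat P_T^\kappa(\gamma)=\hat\pi(y_0)\prod_t\hat\pi\big(y_{t+1}\mid\gamma[\max(t-\ell,0),t],\,u_t\big).$$
This measure has mass at most one and is carried by admitted behaviors.

**Problem.** How large must $\ell$ and $N$ be so that $\|P_T^\kappa-\hat P_T^\kappa\|_1\le\epsilon$ for every controller $\kappa$?

### 3.3 Two Classes of Unstable Plants

**Assumption 1.** In some linear coordinates $x=(\xi,z)\in\mathbb R^d\times\mathbb R^{n-d}$ with $1\le d\le n$, each map $f(\cdot,u)=(F_u,G_u)$ is $C^2$ on $\mathbb R^n$. There are constants $0\le c<b<1<a$ and $\sigma,L,R>0$ such that the following hold everywhere.

(i) *Hyperbolicity.* The least singular value of $\partial_\xi F_u$ is at least $a+c$. Moreover $\|\partial_zG_u\|\le b-c$, $\|\partial_zF_u\|\le c$ and $\|\partial_\xi G_u\|\le c$.

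(ii) *Every signal sees the instability.* For each $j$ there is a fixed unit vector $v_j\in\mathbb R^d$ with
$$\partial_\xi g_j\cdot v_j-|\partial_zg_j|\ge\sigma,\qquad|\partial_\xi g_j|+|\partial_zg_j|\le1.$$

(iii) *Bounds.* The first and second derivatives of $f(\cdot,u)$, and $|G_u(\xi,0)|$, are bounded by $L$. The domain lies in the ball of radius $R$ about the origin and has volume at least $1/R$.

**Assumption 2.** One of the following holds.

(L) The signals are linear, $F_u=A_+\xi+B_+u$, and $G_u=A_-z+B_-u$.

(N) $a>1+m/\sigma$, and the thresholds within each $\Theta_j$ are at least $\Delta>0$ apart.

We call $n,m,K,|\mathcal U|,a,b,\sigma,L,R$, together with $\Delta$ in case (N), the *structural constants*. The letter $C$ denotes positive quantities that depend only on them. The construction of the abstraction uses neither the coordinates $(\xi,z)$ nor the signals.

**Remark 1.** Case (L) covers every plant $x^+=Ax+Bu$ in which $A$ has no eigenvalue of modulus one, none of the linear signals vanishes on the unstable subspace, and $\mathcal X$ is bounded with nonempty interior. To see this, split $A$ into its unstable and stable blocks, choose adapted Euclidean norms, and rescale $z$ and the signals. An example is the sampled linearized inverted pendulum with a grid on angle and velocity, at any sampling period.

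Assumptions 1 and 2 are in force throughout Sections 4 and 5.

## 4 Conditional Densities under Feedback

### 4.1 Unstable Leaves

A *leaf* is a bounded $C^2$ map $\zeta:\mathbb R^d\to\mathbb R^{n-d}$ such that $\|D\zeta\|\le1$ and $D\zeta$ is $R'$-Lipschitz. The constant $R'$ is provided by the next lemma. If $d=n$, there is only one leaf. Put
$$F_{\zeta,u}(\xi)=F_u(\xi,\zeta(\xi)),\qquad\Gamma_u\zeta=G_u(\cdot,\zeta(\cdot))\circ F_{\zeta,u}^{-1}.$$
Thus $f(\cdot,u)$ maps the graph of $\zeta$ onto the graph of $\Gamma_u\zeta$. The next two lemmas adapt standard estimates [12–14, 20] and are proved in the Appendix.

**Lemma 1.** *There is an $R'$, depending only on the structural constants, for which the following hold. For every leaf $\zeta$, the map $F_{\zeta,u}$ is a diffeomorphism of $\mathbb R^d$ with $a^{-1}$-Lipschitz inverse, and $\Gamma_u\zeta$ is a leaf with $\|\Gamma_u\zeta\|_\infty\le L+b\|\zeta\|_\infty$. Applying the same $t$ inputs to two leaves multiplies their $C^1$ distance by at most $Cb^t$.*

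Let $\mathcal L_{\zeta,u}p$ be the push-forward of a density $p$ under $F_{\zeta,u}$. Let $\chi_{\zeta,y}$ be the indicator of $\{\xi:h(\xi,\zeta(\xi))=y\}$. Unrestricted sums over $y$ include $\bot$.

**Lemma 2.** *Let $\zeta,\zeta'$ be leaves and let $p$ have bounded variation.*

(a) $\operatorname{Var}(\mathcal L_{\zeta,u}p)\le a^{-1}\operatorname{Var}p+C\|p\|_1$.

(b) $\|\mathcal L_{\zeta,u}p-\mathcal L_{\zeta',u}p\|_1\le C\|\zeta-\zeta'\|_{C^1}\|p\|_{BV}$.

(c) $\sum_y\|(\chi_{\zeta,y}-\chi_{\zeta',y})p\|_1\le C\|\zeta-\zeta'\|_\infty\operatorname{Var}p$.

(d) *In case (N),* $\sum_y\operatorname{Var}(\chi_{\zeta,y}p)\le(1+m/\sigma)\operatorname{Var}p+C\|p\|_1$.

(e) *Given finitely many disjoint measurable sets of diameter at most $r$, let $\bar p$ be obtained by replacing $p$ with its mean on each of them. Then* $\|p-\bar p\|_1\le Cr\operatorname{Var}p$.

Now condition on the initial stable coordinate $z$, which we also view as a constant leaf. For live behaviors define recursively
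$$\zeta_{y_0,z}=z,\qquad p_{y_0,z}=\chi_{z,y_0}/\operatorname{vol}\mathcal X,$$
$$\zeta_{\gamma uy,z}=\Gamma_u\zeta_{\gamma,z},\qquad p_{\gamma uy,z}=\chi_{\zeta_{\gamma uy,z},y}\,\mathcal L_{\zeta_{\gamma,z},u}\,p_{\gamma,z}.$$
On the event that $\gamma$ is observed, the current state lies on the graph of $\zeta_{\gamma,z}$. The pair formed by its $\xi$-coordinate and the initial $z$ has unnormalized density $p_{\gamma,z}(\xi)$. In particular, $\mathsf P(\gamma)=\int\|p_{\gamma,z}\|_1dz$. Only $|z|\le R$ contributes, and for such $z$ Lemma 1 gives $\|\zeta_{\gamma,z}\|_{C^1}\le C$.

### 4.2 A Bound Valid for All Controllers

Define
$$Z_T=\sup_\kappa\,\max_{t\le T}\sum_{\gamma\in\mathcal B_t(\kappa)}\int\|p_{\gamma,z}\|_{BV}\,dz\ \ge1.$$
A probability density concentrated on a set of width $\eta$ has variation at least of order $1/\eta$. So $Z_T$ limits how precisely any controller can locate the unstable coordinate.

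**Proposition 1.** *For $T\ge1$ we have $Z_T\le CT^J$. In case (N), $J=0$. In case (L), $J=mkK|\mathcal U|^k$, where $k$ is the least positive integer with $a^k\ge2(1+mk)$.*

*Proof in case (N).* Fix $\kappa$ and let $V_t=\sum_{\gamma\in\mathcal B_t(\kappa)}\int\operatorname{Var}p_{\gamma,z}\,dz$. Lemma 2(d), applied to the indicator of the ball of radius $R$, gives $V_0\le C$. The total mass never exceeds one, so parts (a) and (d) give
$$V_{t+1}\le\frac{1+m/\sigma}{a}V_t+C.$$
The coefficient is less than one, so $V_t\le C$. ∎

In case (L), thresholds and their preimages may be arbitrarily close together. A controller may then trap probability in a very thin slab and keep it there. We show that such traps fill only polynomially fast.

*Proof in case (L).* Fix $\kappa$ and $z$. Extend $\kappa$ arbitrarily beyond the exit and let the linear dynamics continue. Take $\xi_0$ uniform on the ball $P_0\subset\mathbb R^d$ of radius $R$.

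*Step 1: convex pieces.* We construct successively finer finite partitions of $P_0$, up to null sets. On each atom of the $i$-th partition, the inputs and outputs before time $ik$ are constant, and $\xi_{ik}$ is uniform on a convex body $P_i$.

On such an atom, $z_{ik}$ is constant. Fix $j\le m$ and $0\le s<k$, and regard $g_j(x_{ik+s})=\theta$ as an equation in $\xi_{ik}$. Let $\theta$ range over $\Theta_j$ and the intervening inputs over $\mathcal U^s$. We obtain a family of at most $K|\mathcal U|^k$ parallel hyperplanes, whose normal is nonzero by Assumption 1. There are $mk$ families and at most $J$ hyperplanes in all.

Cut $P_i$ along all of them. On each resulting piece $P'$, the next $k$ outputs and inputs are constant. Hence $\xi_{(i+1)k}$ is uniform on a translate $P_{i+1}$ of $A_+^kP'$. This defines the next partition.

Changing $z_{ik}$ only translates each family. The widths of the slabs between consecutive hyperplanes of a family therefore do not depend on $i$, on the atom, or on $\kappa$. List these widths for all families, with multiplicity, as
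$$\delta_1\ge\dots\ge\delta_I>0,\qquad I\le J.$$

*Step 2: a triangular system of inequalities.* Let $\rho(P)=\operatorname{Per}P/\operatorname{vol}P$. This is the variation of the uniform density on $P$, so a change of variables gives $\rho(A_+P)\le\rho(P)/a$. Put
$$\psi_0=0,\qquad\psi_l=\min\Big\{\rho,\frac1{J\delta_l}\Big\}\quad(1\le l\le I),\qquad\psi_{I+1}=\rho.$$
We claim that, conditionally on an atom with $P_i=P$,
$$\mathbb E\,\psi_l(P_{i+1})\le\psi_l(P)+J^2\psi_{l-1}(P),\qquad1\le l\le I+1.\tag{3}$$

If $\psi_l(P)<\rho(P)$, then $\psi_l(P)$ is already the largest value of $\psi_l$, and (3) holds. So suppose that $\psi_l(P)=\rho(P)$. Call a slab *narrow* if its index is at least $l$, and *wide* otherwise.

Every hyperplane section of $P$ has area at most $\frac12\operatorname{Per}P$. If $l\le I$, the narrow slabs thus have total probability at most $J\delta_l\rho(P)/2$. Since $\psi_l\le1/(J\delta_l)$, they contribute at most $\rho(P)/2$ to the expectation. If $l=I+1$, there are no narrow slabs.

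Next we bound the total perimeter of the pieces that lie in no narrow slab. Fix a family, and let $\alpha(s)$ be the area of the parallel section of $P$ at position $s$. By the Brunn–Minkowski inequality, $\alpha$ is unimodal. A wide slab $[s,s']$ supplies these pieces with new faces of area at most
$$\alpha(s)+\alpha(s')=|\alpha(s)-\alpha(s')|+2\min\{\alpha(s),\alpha(s')\}.$$
The absolute differences, together with the faces of the two outer half-spaces, sum to at most $2\max\alpha\le\operatorname{Per}P$. By unimodality, $\alpha\ge\min\{\alpha(s),\alpha(s')\}$ throughout the slab, whose width is at least $\delta_{l-1}$. Therefore
$$2\min\{\alpha(s),\alpha(s')\}\le\min\Big\{\operatorname{Per}P,\frac{2\operatorname{vol}P}{\delta_{l-1}}\Big\}\le2J\,\psi_{l-1}(P)\operatorname{vol}P.$$
Sum over the families and add the boundary of $P$. The total perimeter of these pieces is at most
$$(1+mk)\operatorname{Per}P+2J^2\psi_{l-1}(P)\operatorname{vol}P.$$
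A piece $P'$ has probability $\operatorname{vol}P'/\operatorname{vol}P$, and on it $\psi_l(P_{i+1})\le a^{-k}\rho(P')$. By the choice of $k$, these pieces contribute at most $\rho(P)/2+J^2\psi_{l-1}(P)$. This proves (3).

*Step 3: conclusion.* Induction on $i$ in (3) gives
$$\mathbb E\,\psi_l(P_i)\le\rho(P_0)(1+J^2i)^{l-1},\qquad\text{and hence}\qquad\mathbb E\,\rho(P_i)\le\rho(P_0)(1+J^2i)^J.$$
Let $t=ik+s$ with $0\le s<k$. Up to the factor $\operatorname{vol}P_0/\operatorname{vol}\mathcal X$, each $p_{\gamma,z}$ at time $t$ is a sum of uniform densities on translates of the sets $A_+^sP'$, weighted by their probabilities. Each piece contributes to at most one $\gamma$. Each of the at most $J$ cuts adds at most $\operatorname{Per}P_i$ to the total perimeter. Consequently
$$\sum_{\gamma\in\mathcal B_t(\kappa)}\operatorname{Var}p_{\gamma,z}\le C(1+J)\,\mathbb E\,\rho(P_i).$$
Integrating over $|z|\le R$ finishes the proof. ∎

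**Remark 2.** For $l=I+1$, Step 2 gives $\mathbb E\rho(P_{i+1})\le\frac12\mathbb E\rho(P_i)+J/\delta_I$. So $Z_T\le C(1+1/\delta_I)$ for all $T$. In the results below, one may therefore take $J=0$ also for linear plants, if the constants are allowed to depend on the smallest slab width.

## 5 Beyond the Sampling Horizon

### 5.1 Soundness

A controller can concentrate the stable coordinate exponentially fast. The closed-loop state therefore need not have a moderate density with respect to $\mu_x$. The next lemma lets us spread the stable coordinate out again at small cost.

**Lemma 3.** *Fix $\kappa$ and $t+s\le T$. For $\gamma\in\mathcal B_t(\kappa)$, let $\zeta'_{\gamma,z}$ be leaves, measurable in $z$, within $C^1$ distance $\eta$ of $\zeta_{\gamma,z}$. After $y_t$ has been read, move the state from $(\xi,\zeta_{\gamma,z}(\xi))$ to $(\xi,\zeta'_{\gamma,z}(\xi))$. This changes the law of the behavior up to time $t+s$ by at most $C\eta Z_T$ in $\|\cdot\|_1$.*

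*Proof.* For $0\le i\le s$, let $Q_i$ be the law obtained when the move is postponed until $y_{t+i}$ has been read. Its target is then the image of $\zeta'_{\gamma,z}$ under the intervening inputs. Thus $Q_0$ is the modified law and $Q_s$ is the true one.

The processes defining $Q_i$ and $Q_{i+1}$ both have the true densities $p$ at time $t+i$. One step later, after both moves, they lie on the same leaves, and they evolve by the same rule from then on. At that moment their densities are $\chi'_y\mathcal L'p$ and $\chi_y\mathcal Lp$, where primes refer to the images of $\zeta'_{\gamma,z}$. Lemma 1 and Lemma 2(a)–(c) give
$$\sum_y\|\chi_y\mathcal Lp-\chi'_y\mathcal L'p\|_1\le\sum_y\|(\chi_y-\chi'_y)\mathcal Lp\|_1+\|\mathcal Lp-\mathcal L'p\|_1\le Cb^i\eta\|p\|_{BV}.$$
Summing over behaviors and integrating over $z$ gives $\|Q_i-Q_{i+1}\|_1\le Cb^i\eta Z_T$. Now sum over $i$. ∎

It follows that a word which is rare at the start of a run remains rare later.

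**Lemma 4.** *Let $\varphi$ map behaviors of length $s$ to $[0,1]$. Set $\varphi(\gamma[t,t+s])=0$ if the run stops before time $t+s$. Suppose that $\mathbb E^\kappa\varphi(\gamma[0,s])\le\delta$ for every controller $\kappa$. Then, for every $\kappa$ and all $t+s\le T$,*
$$\mathbb E^\kappa\varphi(\gamma[t,t+s])\le CZ_T\,\delta^{1/n}.$$

*Proof.* We may assume $\delta>0$. For $\gamma\in\mathcal B_t(\kappa)$, let $\kappa_\gamma$ be the controller that continues $\gamma$:
$$\kappa_\gamma(y'_0u'_0y'_1\dots y'_i)=\kappa(\gamma u'_0y'_1\dots y'_i).$$
For $x\in\mathcal X$, let $\Phi_\gamma(x)$ be the value of $\varphi$ on the run started at $x$ under $\kappa_\gamma$. Put $\Phi_\gamma=0$ elsewhere. The hypothesis gives $\int\Phi_\gamma\le C\delta$.

Shift the state at time $t$ by $(0,v)$, where $|v|\le\eta$. By Lemma 3, the expectation changes by at most $C\eta Z_T$. By Lemma 2(c), the shifted state has a label other than $y_t$ with probability at most $C\eta Z_T$. Hence
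$$\mathbb E^\kappa\varphi(\gamma[t,t+s])\le C\eta Z_T+\sum_{\gamma\in\mathcal B_t(\kappa)}\iint p_{\gamma,z}(\xi)\,\Phi_\gamma\big(\xi,\zeta_{\gamma,z}(\xi)+v\big)\,d\xi\,dz.$$
Apply (1) to the integral in $\xi$. Then average over the ball $|v|\le\eta$ in $\mathbb R^{n-d}$, using Jensen's inequality. The map $(\xi,v)\mapsto(\xi,\zeta_{\gamma,z}(\xi)+v)$ is a volume-preserving bijection, so the averaged last term is at most
$$CZ_T\big(\eta^{-(n-d)}\delta\big)^{1/d}.$$
Choose $\eta=\delta^{1/n}$. If $d=n$, apply (1) directly, without a shift. ∎

**Theorem 1 (Soundness).** *Under Assumptions 1 and 2, for all $0\le\ell<H$, every data set, every $T\ge1$ and every controller $\kappa$,*
$$P_T^\kappa\big(\gamma\text{ is not admitted by }\hat S_\ell\big)\le C\,T^{1+J}\mu_x(\mathcal V_H)^{1/n}.$$

*Proof.* The behavior up to time $\ell+1$ fails to be admitted with probability at most $\mu_x(\mathcal V_H)$. Any later failure is caused by a subword of length $\ell+1$ that occurs in no sample. Apply Lemma 4 to the indicator of these words, with $\delta=\mu_x(\mathcal V_H)$. Sum over the at most $T$ positions and use Proposition 1. ∎

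Combine this with (2) at $H=\ell+1$. With confidence $1-\beta$, every controller that enforces a horizon-$T$ specification on all admitted behaviors enforces it on the plant with probability at least
$$1-CT^{1+J}\big(|\mathcal U|^{\ell+1}\epsilon_{\rm sc}\big)^{1/n}.$$

### 5.2 Accuracy and Near-optimal Synthesis

A sound abstraction may still be too coarse to yield a good controller. We now show that logarithmic memory loses almost nothing. For a kernel $\pi$, define the one-step error
$$e_t^\kappa(\pi)=\sum_{\gamma\in\mathcal B_t(\kappa)}\sum_y\big|\mathsf P(\gamma uy)-\mathsf P(\gamma)\,\pi(y\mid w,u)\big|,$$
where $u=\kappa(\gamma)$ and $w=\gamma[\max(t-\ell,0),t]$. Put $\vartheta=\max\{b,1/a\}^{1/2}<1$.

**Lemma 5.** *For each $\ell\ge2$ there is a probability kernel $\pi^*$ such that $e_t^\kappa(\pi^*)\le CZ_T\vartheta^\ell$ for all $\kappa$ and all $\ell\le t<T$.*

*Proof.* Let $r=\lfloor\ell/2\rfloor$, and consider a live window $w=\gamma[t-\ell,t]$. We use its first half to locate the leaf and its second half to locate the state on that leaf.

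Let $\zeta_w$ be the image of the zero leaf under the inputs $u_{t-2r},\dots,u_{t-r-1}$. Let $E(w)$ be the set of $\xi$ such that the state $(\xi,\zeta_w(\xi))$, under the inputs $u_{t-r},\dots,u_{t-1}$, produces the outputs $y_{t-r+1},\dots,y_t$. These trajectories end in $\mathcal X$, so Lemma 1 gives $\operatorname{diam}E(w)\le2Ra^{-r}$. Let $E(wuy)\subset E(w)$ be the subset on which one more input $u$ produces $y$. Define
$$\pi^*(y\mid w,u)=\frac{\operatorname{vol}E(wuy)}{\operatorname{vol}E(w)},$$
with an arbitrary probability vector if $E(w)$ is null. This kernel depends on neither $t$ nor $\kappa$.

Write $\gamma'=\gamma[0,t-r]$. The leaf $\zeta_w$ is determined by $\gamma'$, and Lemma 1 gives $\|\zeta_{\gamma',z}-\zeta_w\|_{C^1}\le Cb^r$. Moving the state to $\zeta_w$ at time $t-r$ replaces $\mathsf P(\gamma uy)$ by
$$\mathsf P'(\gamma uy)=\int dz\int_{E(wuy)}p_{\gamma',z}.$$
By Lemma 3, $\sum|\mathsf P-\mathsf P'|\le Cb^rZ_T$. Here and below the sum is over $\gamma\in\mathcal B_t(\kappa)$ and $y$.

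For fixed $\gamma'$, the sets $E(w)$ of its different continuations under $\kappa$ are disjoint, because two such continuations first differ in an output. Replace $p_{\gamma',z}$ by its mean on each of these sets, and call the resulting weights $\mathsf P''$. Lemma 2(e) gives $\sum|\mathsf P'-\mathsf P''|\le Ca^{-r}Z_T$.

By construction,
$$\mathsf P''(\gamma uy)=\pi^*(y\mid w,u)\sum_{y'}\mathsf P''(\gamma uy').$$
Since $\mathsf P(\gamma)=\sum_{y'}\mathsf P(\gamma uy')$, the triangle inequality gives
$$e_t^\kappa(\pi^*)\le2\sum|\mathsf P-\mathsf P''|\le CZ_T\vartheta^\ell.\qquad∎$$

**Theorem 2 (Accuracy for all controllers).** *Let Assumptions 1 and 2 hold. Let $2\le\ell<H$, $\beta\in(0,1)$ and $\Lambda=|\mathcal U|^3(|\mathcal Y|+1)/\vartheta^2$. If $N\ge C\Lambda^\ell\ln(e/\beta)$, then with probability at least $1-\beta$ over the data,*
$$\|P_T^\kappa-\hat P_T^\kappa\|_1\le C\,T^{1+2J}\vartheta^{\ell/n}\qquad\text{for all }T\ge1\text{ and all controllers }\kappa.$$
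*In particular, error $\epsilon\in(0,1/2)$ at horizon $T$ is achieved with*
$$H=\ell+1=O\big(\log(T/\epsilon)\big),\qquad N=O\Big(\big(T^{1+2J}/\epsilon\big)^{q}\ln(e/\beta)\Big),\qquad q=\frac{n\ln\Lambda}{\ln(1/\vartheta)}.$$

*Proof.* A sample truncated at time $\ell+1$ takes at most $W=|\mathcal U|^{\ell+1}(|\mathcal Y|+1)^{\ell+2}$ values. By Cauchy–Schwarz, the $\ell^1$ error of its empirical law has mean at most $\sqrt{W/N}$. By the bounded differences inequality, with probability at least $1-\beta$ this error is at most
$$\tau=\sqrt{W/N}+\sqrt{2\ln(1/\beta)/N}.$$
The hypothesis on $N$ gives $2|\mathcal U|^{\ell+1}\tau\le\vartheta^\ell$. We work on this event, which involves neither $\kappa$ nor $T$.

*Early times.* Let $t\le\ell$, and let $w$ be live of length $t$. A sample begins with $wuy$ with probability $|\mathcal U|^{-t-1}\mathsf P(wuy)$, and for fixed $t$ these events are disjoint. Since $N(wuy)=\hat\pi(y\mid w,u)\sum_{y'}N(wuy')$, the triangle inequality gives
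$$e_t^\kappa(\hat\pi)\le2|\mathcal U|^{t+1}\tau\le\vartheta^\ell\qquad\text{for every }\kappa.\tag{4}$$

*Late times.* Let $\ell<t<T$. On behaviors of length $\ell+1$ define
$$\varphi(wuy)=\tfrac12\|\pi^*(\cdot\mid w,u)-\hat\pi(\cdot\mid w,u)\|_1\in[0,1].$$
Lemma 5 and (4), both at time $\ell$, show that every controller satisfies
$$2\,\mathbb E^\kappa\varphi(\gamma[0,\ell+1])\le e_\ell^\kappa(\pi^*)+e_\ell^\kappa(\hat\pi)\le CZ_T\vartheta^\ell.$$
Lemma 4 carries this bound to time $t$. Using Lemma 5 once more, we obtain
$$e_t^\kappa(\hat\pi)\le e_t^\kappa(\pi^*)+2\,\mathbb E^\kappa\varphi(\gamma[t-\ell,t+1])\le CZ_T\vartheta^\ell+CZ_T(Z_T\vartheta^\ell)^{1/n}\le CZ_T^2\vartheta^{\ell/n}.$$

*Summation.* The kernel $\hat\pi$ has mass at most one, and stopped behaviors keep their weights. Hence
$$\|P_{t+1}^\kappa-\hat P_{t+1}^\kappa\|_1\le\|P_t^\kappa-\hat P_t^\kappa\|_1+e_t^\kappa(\hat\pi).$$
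The error at time $0$ is at most $\tau$. Summing over $t<T$ and applying Proposition 1 proves the bound. For the last assertion, take the least $\ell\ge2$ with $CT^{1+2J}\vartheta^{\ell/n}\le\epsilon$. ∎

**Corollary 1 (Synthesis for all specifications).** *Under Assumptions 1 and 2, choose $\ell$ and $N$ as in Theorem 2 for error $\epsilon$ at horizon $T$. With probability at least $1-\beta$, the following holds for all $[0,1]$-valued payoffs $r$ on behaviors up to time $T$ at once. Any controller $\hat\kappa$ that maximizes $\sum_\gamma r(\gamma)\hat P_T^\kappa(\gamma)$ satisfies*
$$\mathbb E^{\hat\kappa}r\ge\max_\kappa\mathbb E^\kappa r-2\epsilon.$$
*If $r$ is acceptance by a deterministic finite automaton, then $\hat\kappa$ can be computed in time polynomial in $T$, $N$ and the size of the automaton.*

*Proof.* For each controller, the true and predicted payoffs differ by at most $\epsilon$. Apply this to $\hat\kappa$ and to an optimal controller.

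Every window reached with positive weight is either a prefix of a sample or the subword $\gamma[1,\ell+1]$ of a sample. There are at most $N(\ell+2)$ such windows. Their product with the automaton is a finite Markov decision process, in which missing mass receives payoff zero. Backward induction solves it. ∎

## 6 Lower Bounds

We now allow a general *learner*. It may choose initial states and inputs adaptively and at random, and it reads at most $S$ outputs in total. It returns a model that assigns a law $\hat P_T^\kappa$ to each controller. We say that it *$\epsilon$-learns* a family of plants if, on each of them, $\sup_\kappa\|P_T^\kappa-\hat P_T^\kappa\|_1\le\epsilon$ with probability at least $1/2$.

**Theorem 3.** *Let $T\ge1$.*

(a) *Stable plants. For every $|\mathcal U|\ge2$, there is a family of stable scalar linear plants with at most four thresholds that cannot be $\frac14$-learned unless $S\ge\frac12|\mathcal U|^T-2$.*

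(b) *Weakly unstable nonlinear plants. There are absolute constants $\epsilon_0,C_0>0$ and a family of plants in $\mathbb R^3$ that cannot be $\epsilon_0$-learned unless $S\ge\frac14(4/3)^T-C_0$. These plants satisfy Assumption 1 and have separated thresholds, with all constants independent of $T$.*

(c) *All input sequences. There is a scalar plant that satisfies Assumptions 1 and 2(L), with structural constants independent of $T$, and has the following property. For any $\ell<H$ and $N\le2^T$, random exploration gives $\mu_x(\mathcal V_T)>1/8$ with probability at least $1/2$.*

*Proof.* Parts (a) and (b) share one argument. Take $M$ plants with the same dynamics and domain. On $\mathcal X$, let plant $i$ have output $(h_0(x),\mathbf 1_{E_i}(x))$, where the sets $E_i$ are disjoint. Suppose that for each $i$ some controller $\kappa_i$, which reads only $h_0$, is in $E_i$ at time $T$ without having exited, with probability at least $p$.

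If one model is $p/4$-accurate for both plants $i$ and $j$, then $\kappa_i$ is in $E_j$ at time $T$ with probability at least $p/2$. So one model is accurate for at most $2/p$ plants.

Fix the learner's random choices and run it with the second output component identically zero. The states whose outputs it reads meet at most $S$ of the sets $E_i$. On every other plant it behaves identically and returns the same model. Its average success probability is therefore at most $(S+2/p)/M$. Hence $p/4$-learning requires
$$S\ge M/2-2/p.\tag{5}$$

(a) Let $\mathcal U=\{0,\dots,A-1\}$, $\mathcal X=[0,1)$ and $x^+=(x+u)/A$. Let $h_0$ be constant and $E_i=[iA^{-T},(i+1)A^{-T})$ for $0\le i<A^T$. Applying the base-$A$ digits of $i$, least significant first, leads every state to $E_i$. Use (5) with $p=1$.

(b) We use a zooming controller in the spirit of [21], with the zoom supplied by a stable mode. For $u=(u',u'')\in\{\pm1\}\times\{0,1\}$, let
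$$\xi^+=\tfrac32\Big(\xi-\frac{u'z_1}{20}\Big),\qquad z_1^+=\tfrac34z_1,\qquad z_2^+=\tfrac12(z_2+u'').$$
The signals are $g_1=\xi$, $g_2=\xi/2+z_1/4$ and $g_3=g_4=\xi/2+z_2/4$, each with thresholds $\pm1$. Give $g_1$ the further threshold $0$, and let $h_0$ be the sign of $\xi$, with the value $+1$ at zero.

Put $\eta=\frac12(3/4)^T$ and $M=\lfloor1/(4\eta)\rfloor$. For $0\le i<M$, plant $i$ has the further thresholds $i\eta$ for $g_3$ and $(i+1)\eta$ for $g_4$, and
$$E_i=\{x\in\mathcal X:\ i\eta\le g_3(x)<(i+1)\eta\}.$$
Assumption 1 holds with $a=1.4$, $b=0.85$, $c=0.075$ and $\sigma=1/4$. The thresholds of each signal are at least $3/4$ apart.

The set $\{|\xi|\le z_1/10,\ z_1\le1,\ 0\le z_2\le1\}$ lies in $\mathcal X$ and has probability $p>0$, independent of $T$. It is invariant when $u'=h_0(x)$, and trajectories that start in it satisfy $|\xi_T|\le(3/4)^T/10$. An open-loop choice of $u''$ brings $z_2$ within $2^{-T}$ of $4(i+\frac12)\eta\in[0,1]$ at time $T$. Then
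$$\big|g_3(x_T)-(i+\tfrac12)\eta\big|\le\frac{(3/4)^T}{20}+\frac{2^{-T}}4<\frac\eta2.$$
Thus $x_T\in E_i$, and (5) applies.

(c) Let $\omega=1+\sqrt2$, $\mathcal X=[0,\omega)$, $\mathcal U=\{0,1,\sqrt2,\omega\}$ and $x^+=2x-u$. Give the interval $E=[0,2^{-T}/3)$ its own label.

Every inverse branch maps $\mathcal X$ into itself. So $E$ can be reached in $T$ steps, without exit, from each of the $4^T$ intervals
$$2^{-T}(E+i+j\sqrt2),\qquad0\le i,j<2^T.$$
Nonzero integer pairs satisfy $|i^2-2j^2|\ge1$. The numbers $i+j\sqrt2$ above are therefore at least $2^{-T}/\omega$ apart, and the intervals are disjoint. Their total probability is $1/(3\omega)>1/8$.

Under a fixed input sequence, the probability of ever visiting $E$ is at most $\sum_{t\ge0}2^{-t}\mu_x(E)<2^{-T-1}$. If $N\le2^T$, then with probability at least $1/2$ no sample shows the label of $E$. In that case all $4^T$ intervals lie in $\mathcal V_T$. ∎

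In part (c), the input sequence that reaches $E$ depends on exponentially fine information about $x_0$. Theorem 1 avoids this example because an output-feedback controller does not have that information.

## 7 Discussion and Concluding Remarks

For the two classes studied here, random exploration needs no modification to have polynomial cost in the horizon. Short open-loop traces suffice to certify controllers over much longer runs. Once the transitions are counted, the same traces give near-optimal controllers for specifications chosen afterwards. For this learning problem, instability plays the role that process noise plays in [5], while stable plants can be exponentially hard even in dimension one.

The results have several limitations. The exponent $q$ grows with the dimension, and $J$ is large for weakly unstable linear plants. We have not optimized these exponents or evaluated $C$, and a numerical certificate would require known bounds on the structural constants. The guarantees concern finite horizons and a uniformly distributed initial state. Plants with neutral modes, such as chains of integrators, are not covered.

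Theorem 3(b) shows that the expansion condition in case (N) cannot be weakened to $a>1$. It does not show that $1+m/\sigma$ is the sharp threshold. Finding that threshold, and the best exponents in Theorem 2, remains open.

## Appendix

**Proof of Lemma 1.** Let $x=(\xi,\zeta(\xi))$ and $S=D\zeta(\xi)$. The matrix $DF_{\zeta,u}=\partial_\xi F_u+\partial_zF_uS$ has least singular value at least $a$. By Hadamard's theorem, a $C^1$ self-map of $\mathbb R^d$ whose derivative has a uniformly bounded inverse is a diffeomorphism. So $F_{\zeta,u}$ is a diffeomorphism with $a^{-1}$-Lipschitz inverse. The bound on $\|\Gamma_u\zeta\|_\infty$ follows from Assumption 1(i) and (iii).

The slope of $\Gamma_u\zeta$ at $F_{\zeta,u}(\xi)$ is
$$\Psi(x,S)=(\partial_\xi G_u+\partial_zG_uS)(\partial_\xi F_u+\partial_zF_uS)^{-1},$$
which has norm at most $b/a<1$. Its derivative with respect to $S$, in the direction $\dot S$, is
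$$(\partial_zG_u-\Psi\,\partial_zF_u)\,\dot S\,(\partial_\xi F_u+\partial_zF_uS)^{-1}.$$
Thus $\Psi$ is $(b/a)$-Lipschitz in $S$ on $\|S\|\le1$. It is $C_1$-Lipschitz in $x$, where $C_1$ depends only on $L$ and $a$. Hence $D\Gamma_u\zeta$ has Lipschitz constant at most $2C_1+bR'$, and $R'=2C_1/(1-b)$ suffices.

For two leaves, let $\eta_0=\|\zeta-\zeta'\|_\infty$ and $\eta_1=\|D\zeta-D\zeta'\|_\infty$. If $F_{\zeta,u}(\xi)=F_{\zeta',u}(\xi')$, then $|\xi-\xi'|\le c\eta_0/a$. At this common image point, the transformed leaves differ by at most
$$b|\xi-\xi'|+(b-c)\eta_0\le b\eta_0.$$
By the Lipschitz bounds on $\Psi$ and $D\zeta$, their slopes differ by at most $C\eta_0+(b/a)\eta_1$. Since $b/a<b$, iterating these two inequalities gives the factor $Cb^t$. ∎

**Proof of Lemma 2.** By approximation and lower semicontinuity, we may take $p\in C_c^\infty$.

(a) Let $\mathcal J=|\det DF_{\zeta,u}|$, so that $\mathcal L_{\zeta,u}p=(p/\mathcal J)\circ F_{\zeta,u}^{-1}$. Differentiating and changing variables gives
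$$\operatorname{Var}(\mathcal L_{\zeta,u}p)\le a^{-1}\int\big(|\nabla p|+|p|\,|\nabla\ln\mathcal J|\big).$$
The bounds on second derivatives give $|\nabla\ln\mathcal J|\le C$.

(b) The maps $\zeta_s=(1-s)\zeta+s\zeta'$, for $0\le s\le1$, are leaves. The densities $q_s=\mathcal L_{\zeta_s,u}p$ satisfy the continuity equation
$$\partial_sq_s=-\operatorname{div}(q_sV_s),\qquad V_s=\big(\partial_zF_u(\cdot,\zeta_s)\,(\zeta'-\zeta)\big)\circ F_{\zeta_s,u}^{-1}.$$
We have $\|V_s\|_{C^1}\le C\|\zeta-\zeta'\|_{C^1}$, and $\|q_s\|_{BV}\le C\|p\|_{BV}$ by (a). Integrate $\|\partial_sq_s\|_1$ over $s$.

(c) Put $\tilde g_j(\xi)=g_j(\xi,\zeta(\xi))$. Assumption 1(ii) gives $|\nabla\tilde g_j|\le1$ and $\partial_{v_j}\tilde g_j\ge\sigma$. The labels on the two leaves can differ only where $|\tilde g_j-\theta|\le\|\zeta-\zeta'\|_\infty$ for some $j$ and some $\theta\in\Theta_j$.

Each such set meets a line parallel to $v_j$ in an interval of length at most $2\|\zeta-\zeta'\|_\infty/\sigma$. On that line, $\sup|p|\le\frac12\int|\partial_{v_j}p|$. Integrate over the lines and sum over the at most $mK$ thresholds.

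(d) If $s_1<\dots<s_r$ are at least $\Delta$ apart and $q\in C_c^\infty(\mathbb R)$, then
$$2\sum_i|q(s_i)|\le\int|q'|+\frac2\Delta\int|q|.\tag{6}$$
Indeed, $|q(s_i)|+|q(s_{i+1})|\le\int_{s_i}^{s_{i+1}}|q'|+2\min_{[s_i,s_{i+1}]}|q|$. The two remaining end values are bounded by the integrals of $|q'|$ over the outer half-lines.

Convolve the indicator of each threshold interval $I$ with a mollifier $k_\varepsilon$. For each signal $j$, this gives a smooth partition of unity $\{\eta_{j,I}\}$ on $\mathbb R$ with
$$\sum_I|\eta'_{j,I}|\le2\sum_{\theta\in\Theta_j}k_\varepsilon(\cdot-\theta).$$
By the product rule, the variations of the functions $p\prod_j\eta_{j,I_j}(\tilde g_j)$, summed over all choices of $(I_1,\dots,I_m)$, total at most
$$\operatorname{Var}p+\frac2\sigma\sum_j\sum_{\theta\in\Theta_j}\int|p|\,k_\varepsilon(\tilde g_j-\theta)\,\partial_{v_j}\tilde g_j.$$
On each line parallel to $v_j$, use $\tilde g_j$ as the integration variable. For each $\tau$, the points at which $\tilde g_j=\theta+\tau$, for $\theta\in\Theta_j$, are at least $\Delta$ apart. By (6), each signal therefore contributes at most $\sigma^{-1}(\operatorname{Var}p+2\|p\|_1/\Delta)$.

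Level sets of $\tilde g_j$ are null. Letting $\varepsilon\to0$ thus proves the bound for the partition into cells. Merging cells that share a label cannot increase the sum of the variations.

(e) Let $p_r(\xi)$ be the mean of $p$ on the ball $B(\xi,r)$. Then $\|p-p_r\|_1\le r\operatorname{Var}p$, and the operation $p\mapsto\bar p$ is a contraction in $L^1$. Moreover,
$$|p_r(\xi)-\overline{p_r}(\xi)|\le r\sup_{B(\xi,r)}|\nabla p_r|\le\frac{r}{\operatorname{vol}B(0,r)}\int_{B(\xi,2r)}|\nabla p|.$$
Integrating over $\xi$ gives $\|p-\bar p\|_1\le(2+2^d)\,r\operatorname{Var}p$. ∎
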